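# Optimal Interpolation Sets of Almost Every Size for Model-Based Derivative-Free Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the interpolation sets of *derivative-free optimization* (DFO) methods based on quadratic models. In dimension $n$, such a set contains the trust-region center and has $m$ points, with $n+2\le m\le (n+1)(n+2)/2$. Ragonneau proved that a set of Powell is $1$-poised in the Euclidean ball when $m=2n+1$, which is the best possible constant.

We show that the constant $1$ is attained for every $m$, with at most $C$ exceptions, where $C$ does not depend on $n$. For the possible exceptions, we obtain the constant $1+\mathcal O(n^{-2})$. Our optimal sets are explicit for all but $\mathcal O(n^{3/2})$ values of $m$. In particular, we give an explicit $1$-poised set for fully-determined quadratic interpolation in every dimension.

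## 1 Introduction

This paper asks how well poised an interpolation set can be when its size is prescribed. Section 1.1 formulates the question, Section 1.2 reviews what is known, and Section 1.3 lists our results.

### 1.1 Overview and motivation

A finite set $\mathcal Y\subseteq\mathbb R^n$ is *poised* if, for any data on $\mathcal Y$, exactly one quadratic interpolant minimizes the Frobenius norm of the Hessian matrix. The *Lagrange polynomial* $L_y$ is this interpolant for the data equal to $1$ at $y$ and $0$ at the other points. The set is *$\Lambda$-poised* in a region if $|L_y|\le\Lambda$ there for all $y\in\mathcal Y$ [4, Def. 5.6].

In a trust-region method, the region is usually a Euclidean ball whose center is an interpolation point. Hence, for $n+2\le m\le M_n\overset{\text{def}}{=}(n+1)(n+2)/2$, we consider

$$\Lambda^*(n,m)\overset{\text{def}}{=}\inf_{\mathcal Y}\ \max_{y\in\mathcal Y}\ \max_{\|x\|\le1}|L_y(x)|,$$

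where $\mathcal Y$ ranges over the poised $m$-point subsets of the unit ball that contain $0$. Since $L_y(y)=1$, we have $\Lambda^*(n,m)\ge1$.

### 1.2 Existing results

Ragonneau [9, § 2.5] analyzed the initial set of Powell's NEWUOA [8] for $m\le2n+1$; see also Ragonneau and Zhang [10]. Its constant in the smallest centered $\ell_p$-ball containing it satisfies

$$\Lambda_2(m)=1+\sqrt{2n+1-m}\qquad\text{and}\qquad\Lambda_p(2n+1)=\max\{1,n^{1-2/p}-1\}.\tag{1.2.1}$$

Therefore, $\Lambda^*(n,2n+1)=1$. This is the result that we extend.

If the center need not be an interpolation point, one can maximize the determinant of the interpolation system. This classical argument, associated with Fekete, bounds the Lagrange polynomial of every point that is free to move. See [4, Ch. 6] and [11, § 5] for related procedures. However, it does not control $L_0$ when the origin is prescribed. The constant $1$ then requires $\nabla L_0(0)=0$, which adds $n$ equations and no unknowns.

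For linear interpolation on a ball, regular simplices are studied in [1, 7]. For $m=M_n$, the origin together with a tight spherical $4$-design [5] is $1$-poised. Apart from $n=1$, such designs are known only for $n\in\{2,6,22\}$.

### 1.3 Contributions of the paper

Our main results, collected in Theorem 5.1, are as follows.

1. *Optimal sets of almost every size.* We have $\Lambda^*(n,m)=1$ for all but a bounded number of values of $m$, the bound being independent of $n$.
2. *Explicit optimal sets.* The constant $1$ is attained explicitly if $m\le2n+1$, if $m\le M_n-\sqrt6\,n^{3/2}$, or if $m=M_n$.
3. *A bound for every size.* We always have $\Lambda^*(n,m)\le1+\mathcal O(n^{-2})$.

In contrast, Powell's set has a constant of at least $2$ whenever $m\ne2n+1$ (Proposition 2.1.1).

### 1.4 Organization and notations

Section 2 examines Powell's sets and explains how to combine interpolation sets. Sections 3 and 4 construct optimal sets in the fully-determined and underdetermined cases. Section 5 proves the main theorem.

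We write $T_d=d(d+1)/2$. The *excess* of an $m$-point set in dimension $n$ is $m-n-1$, so that $m=M_n$ corresponds to the excess $T_n$. With $e$ the all-one vector, let $V_d=\{u\in\mathbb R^d:e^\mathsf Tu=0\}$ and $\bar e_i=e_i-e/d\in V_d$. Then $\bar e_i^\mathsf Tu=u_i$ for $u\in V_d$, and $\bar e_i^\mathsf T\bar e_j=\delta_{ij}-1/d$.

Applied to polynomials, $\mathcal O(\cdot)$ and $\mathrm o(\cdot)$ refer to the maximum norm on the ball under consideration. Restricting a quadratic to lines through $0$ shows that this norm also bounds its gradient and the spectral norm of its Hessian matrix, with constants independent of the dimension.

## 2 Elementary interpolation sets

A set is poised as soon as all data on it can be interpolated and it lies in no hyperplane. Indeed, the least Hessian matrix is unique by strict convexity, and it determines the affine part. The interpolant is then linear in the data and reproduces constants, so that $\sum_yL_y=1$. These notions are invariant under orthogonal maps and dilations.

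### 2.1 The sets of Powell

For $m\le2n+1$, Powell's set consists of the first $m$ points among $0,e_1,\dots,e_n,-e_1,\dots,-e_n$. For larger $m$, up to reflections of the coordinates, it also contains $e_i+e_j$ for the pairs $\{i,j\}$ in some set $E$ of cardinality $m-2n-1$. We keep the notation $\Lambda_p(m)$, the radius of the ball being $2^{1/p}$ in the latter case.

The next proposition explains why other sets are needed. Its first assertion answers the two questions raised in [9, § 2.5.4].

**Proposition 2.1.1.** *For all $p\in[1,\infty]$ and $m\ne2n+1$, we have $\Lambda_p(m)\ge\max\{2,\Lambda_p(2n+1)\}$. Moreover, $\Lambda_2(m)\ge2(m-1)/n-5$.*

*Proof.* If $m\le2n$, then [9, Lem. 2.5.1] gives $L_0=1-\sum_{j<m-n}x_j^2-\sum_{j\ge m-n}x_j$. Hence $L_0(-e_n)=2$ and $-L_0(n^{-1/p}e)\ge n^{1-2/p}-1$. The last assertion is trivial in this case.

If $m>2n+1$, the data correspond bijectively to the affine part of the interpolant, the diagonal of its Hessian matrix, and the entries indexed by $E$. Thus the set is poised, and

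$$L_0=1-\|x\|^2+\sum_{\{i,j\}\in E}x_ix_j.$$

We have $L_0(e_i-e_j)=-2$ for $\{i,j\}\in E$, and $-L_0$ has the mean $n^{1-2/p}-1$ on $\{\pm n^{-1/p}\}^n$. With (1.2.1), this proves the first assertion. The second follows from $L_0(\sqrt{2/n}\,e)=2\operatorname{card}(E)/n-1$. □

### 2.2 Orthogonal sums and simplices

**Definition 2.2.1** (Ideal set). A poised set is *ideal* if it consists of $0$ and points of some norm $R$, it is $1$-poised in the ball $\{\|x\|\le R\}$, and $L_0=1-\|x\|^2/R^2$.

Ideal sets can be combined as follows. Related formulae linking subspace and full-space models appear in [3].

**Lemma 2.2.1.** *Let $\mathbb R^n$ be an orthogonal sum of subspaces $W_j$ with projections $P_j$. Let $\mathcal Y_j\ni0$ be poised in $W_j$, with Lagrange polynomials $L^j_y$. Then $\bigcup_j\mathcal Y_j$ is poised, its excess is the sum of the excesses, and*

$$L_y=L_y^j\circ P_j\quad\text{for }y\in\mathcal Y_j\setminus\{0\},\qquad 1-L_0=\sum_j(1-L_0^j\circ P_j).$$

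*In particular, the union is ideal if all the $\mathcal Y_j$ are ideal with the same radius.*

*Proof.* The polynomial $L^j_y\circ P_j$ takes the required values, because $P_j$ maps the other sets to $0$. Together with the constants, these polynomials interpolate all data, and the union lies in no hyperplane. Any other interpolant of the data of $L_y$ restricts to an interpolant on $W_j$, and restriction does not increase the Frobenius norm of the Hessian matrix. Hence $L_y^j\circ P_j$ is minimal. The last formula follows from $\sum_yL_y=1$. □

**Lemma 2.2.2.** *For any $k\ge1$, the origin and the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^k$ form an ideal set of excess $1$.*

*Proof.* For a vertex $y$, the polynomial $(\|x\|^2+k\,y^\mathsf Tx)/(k+1)$ takes the required values and is bounded by $1$ in absolute value on the ball. Summing any interpolant $x^\mathsf THx+g^\mathsf Tx$ of the same data over the vertices gives $\operatorname{tr}H=k/(k+1)$. Thus $H=I_k/(k+1)$ has the least norm. Summing these Lagrange polynomials yields $1-L_0=\|x\|^2$. □

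## 3 An optimal set for fully-determined interpolation

We now construct an ideal set of excess $T_d$ in dimension $d$. Most of its points are sums of two vertices of a regular simplex, as in the designs of Box and Behnken [2]. For $d=6$, its nonzero points form the tight design of [5].

### 3.1 Description of the set

Let $d\ge3$. We work with $x=(u,t)\in V_d\times\mathbb R$ and the radius given by $R^2=2(d-2)/d$. Consider $\alpha>0$ if $d\ge4$ and $\alpha<0$ if $d=3$, and put

$$K=(d-2)\alpha+d-4,\qquad\rho=\frac{d-4}K,\qquad\omega=(d-1)(3-\rho)+d+2.$$

The sign of $\alpha$ ensures that $\alpha K\ge(d-2)\alpha^2$, $0\le\rho<1$, and $3d\le\omega<4d$. We choose $\alpha$ and $\tau>0$ so that

$$\alpha^2=\frac{2(d-2)(3-\rho)}\omega,\qquad\tau^2=\frac{(d+2)R^2}\omega.\tag{3.1.1}$$

The right-hand side of the first equation is continuous in $\alpha$ and lies in $[2R^2/3,3/2]$. Hence a solution exists, with $\alpha^2\ge2R^2/3$. By Descartes' rule, it is the only root of the prescribed sign of

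$$(4d-1)(d-2)\alpha^3+3d(d-4)\alpha^2-6(d-2)^2\alpha-4(d-2)(d-4).$$

The set $\mathcal F_d$ consists of $0$ and the points

$$y^{ij}=(\bar e_i+\bar e_j,\,0)\quad(i<j),\qquad y^{i,\pm}=(-\alpha\bar e_i,\,\pm\tau).$$

These points have the norm $R$ by (3.1.1), and $\operatorname{card}(\mathcal F_d)=M_d$.

### 3.2 Formulation of the Lagrange polynomials

**Lemma 3.2.1.** *The set $\mathcal F_d$ is poised, with $L_0=1-\|x\|^2/R^2$ and $L_{i,\pm}=(E_i\pm O_i)/2$, where*

$$E_i=\frac{du_i^2-\|u\|^2-(d-4)u_i}{\alpha K}+\frac{t^2}{d\tau^2},\qquad O_i=\frac t\tau\Big(\frac1d-\frac{u_i}\alpha\Big).$$

*The remaining Lagrange polynomials are*

$$L_{ij}=u_iu_j+\frac1K\Big[(\alpha+2)(u_i^2+u_j^2)+\alpha(u_i+u_j)-\frac{2\|u\|^2}{d-2}\Big]-\frac{\alpha^2t^2}{d(d-2)\tau^2}.$$

*Proof.* Since the space of quadratics has dimension $M_d$, it suffices to check the values. This is immediate for $L_0$ and at the origin. At another point, let $\chi_i$ be $1$ if $i$ is one of its indices and $0$ otherwise.

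At $y^{kl}$, we have $u_i=\chi_i-2/d$, $\|u\|^2=R^2$, and $t=0$. The first numerator in $E_i$ equals $d\chi_i(\chi_i-1)=0$. The bracket in $L_{ij}$ equals $K[2(\chi_i+\chi_j)/d-4/d^2]$. Thus $L_{i,\pm}=0$ and $L_{ij}=\chi_i\chi_j$.

At $y^{k,\pm}$, we have $u_i=\alpha(1/d-\chi_i)$ and $\|u\|^2=\alpha^2(d-1)/d$. The numerator equals $\alpha K(\chi_i-1/d)$, so that $E_i=\chi_i$ and $O_i=\pm\chi_i$. The bracket equals

$$\alpha^2K\Big[\frac{\chi_i+\chi_j}d+\frac2{d^2(d-2)}\Big],$$

while $u_iu_j=\alpha^2[1/d^2-(\chi_i+\chi_j)/d]$. Hence $L_{ij}=0$. □

### 3.3 Bounds for the Lagrange polynomials

For a nonzero $y\in\mathcal F_d$, let $w$ denote the component of $u$ orthogonal to the one or two vectors $\bar e_i$ that define $y$.

**Lemma 3.3.1.** *If $\|x\|\le R$, then $|L_y(x)|\le1$. If also $d\ge4$, then $|L_y(x)|\le1-\|w\|^2/16$.*

*Proof.* For $y=y^{i,\pm}$, write $u=-\alpha\eta\bar e_i+w$ and $t=\pm\tau\zeta$. Then

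$$2d\,L_y=(d-1)\big[(1-\rho)\eta^2+\rho\eta+\eta\zeta\big]+\zeta^2+\zeta-\frac{d\|w\|^2}{\alpha K}.$$

We apply $2|\eta|\le1+\eta^2$, $2|\zeta|\le1+\zeta^2$, and $2|\eta\zeta|\le\eta^2+\zeta^2$ to obtain

$$4d\,|L_y|\le(d-1)(3-\rho)\eta^2+(d+2)\zeta^2+4d-\omega+\frac{2d\|w\|^2}{\alpha K}.$$

By (3.1.1), the first two terms add up to $\omega(\|x\|^2-\|w\|^2)/R^2$. Since $\omega\ge3d$ and $\alpha K\ge2(d-2)R^2/3$, we get

$$|L_y|\le1-\frac{3(d-3)}{4(d-2)}\frac{\|w\|^2}{R^2}.$$

This suffices because $R^2\le2$.

For $y=y^{ij}$, write $u=\eta(\bar e_i+\bar e_j)+\xi R(\bar e_i-\bar e_j)/\sqrt2+w$ and $t=R\zeta$. Then $\eta^2+\xi^2+\zeta^2+\|w\|^2/R^2\le1$, and

$$L_y=(1-\beta)\eta^2+\beta\eta+c_1\xi^2+c_2\zeta^2+c_3\|w\|^2/R^2,$$

where

$$\beta=\frac{2(1-\rho)}d,\quad c_1=\frac4d-1+\frac{2(d-2)}{dK},\quad c_2=-\frac{2(3-\rho)}{d(d+2)},\quad c_3=-\frac4{dK}.$$

We always have $|c_2|\le2/5$. If $d=3$, then $w=0$ and $K<-1$, so that $|c_1|\le1/3$. If $d\ge4$, then $\alpha>4/5$ and $K\ge4(d-2)/5$, so that $4/d-1\le c_1\le5/8$ and $|c_3|\le5/8$. In all cases, $|c_1|$ and $|c_2|$ are at most $1-1/d\le1-\beta/2$. Using $2|\eta|\le1+\eta^2$ again, we find

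$$|L_y|\le\frac\beta2+\Big(1-\frac\beta2\Big)(\eta^2+\xi^2+\zeta^2)+|c_3|\frac{\|w\|^2}{R^2}\le1-\frac{\|w\|^2}{8R^2}.\qquad\square$$

**Theorem 3.3.1.** *In every dimension $d\ge1$, there is an explicit ideal set of excess $T_d$.*

*Proof.* For $d\ge3$, take $\mathcal F_d$. For $d=1$, use Lemma 2.2.2. For $d=2$, take the origin and a regular pentagon on the unit circle. In polar coordinates measured from a vertex, the Lagrange polynomial of that vertex is $(\varrho^2+2\varrho\cos\vartheta+2\varrho^2\cos2\vartheta)/5$, whose absolute value is at most $1$. □

### 3.4 Removing points

The next result will handle the sizes for which we have no ideal set.

**Proposition 3.4.1.** *Let $d\ge3$ and $0\le k\le d-1$. Removing $y^{i,i+1}$ for $1\le i\le k$ from $\mathcal F_d$ leaves a poised set. On the ball of radius $R$, its Lagrange polynomials satisfy*

$$|L'_y|\le1+\mathcal O(d^{-2})\quad\text{for }y\ne0,\qquad L_0'(x)=1-\|x\|^2/R^2+\mathcal O(\|x\|/d).$$

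*Proof.* The set is poised because it is contained in $\mathcal F_d$ and retains $0$ and all $y^{i,\pm}$. For the estimates, we may assume that $d$ is large. Let $S$ be the removed set and $H_y=\nabla^2L_y/2$. The interpolants of the data of $L'_y$ are the polynomials $L_y-\sum_{s\in S}c_sL_s$. The minimal one is given by

$$\sum_{s'\in S}\langle H_s,H_{s'}\rangle c_{s'}=\langle H_s,H_y\rangle\quad\text{for }s\in S,\tag{3.4.1}$$

where $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

The numbers $\alpha$, $\tau$, and $K/d$ are bounded above and away from zero. Hence, for any symmetric $H$, Lemma 3.2.1 gives

$$\langle H_{ij},H\rangle=\bar e_i^\mathsf TH\bar e_j+\mathcal O\Big(\frac{|\bar e_i^\mathsf TH\bar e_i|+|\bar e_j^\mathsf TH\bar e_j|}d+\frac{|\operatorname{tr}H|+\|H\|}{d^2}\Big).$$

For $y\ne0$, both $\|H_y\|$ and $\operatorname{tr}H_y$ are $\mathcal O(1)$. Using $\bar e_i^\mathsf T\bar e_l=\delta_{il}-1/d$, we obtain

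$$\langle H_{ij},H_y\rangle=\begin{cases}1/2+\mathcal O(d^{-1}),&\text{if }y=y^{ij},\\ \mathcal O(d^{-2}),&\text{if }y\ne0\text{ has no index in }\{i,j\},\\ \mathcal O(d^{-1}),&\text{otherwise.}\end{cases}$$

A point shares an index with at most four points of $S$. The matrix of (3.4.1) is therefore $I/2$ plus a symmetric matrix with absolute row sums $\mathcal O(1/d)$. It follows that $\|c\|_1=\mathcal O(1/d)$ if $y\ne0$, and $\|c\|_\infty=\mathcal O(1/d)$ if $y=0$.

Since $L_{ij}=u_iu_j+\mathcal O(\|x\|/d)$, we have $\sum_{s\in S}|L_s|=\mathcal O(\|x\|)$, which settles the case $y=0$. If $y\ne0$, each $s\in S$ has an index $i$ that is not an index of $y$, and $|u_i|\le\|w\|+\mathcal O(1/d)$ for this index. Thus $|L_s|=\mathcal O(\|w\|+1/d)$, and Lemma 3.3.1 yields

$$|L'_y|\le1-\|w\|^2/16+\mathcal O(\|w\|/d+d^{-2})\le1+\mathcal O(d^{-2}).\qquad\square$$

## 4 Optimal sets for underdetermined interpolation

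This section realizes nearly all the excesses between $T_{d-1}$ and $T_d$ in dimension $d$. A reflection symmetry forces $L_0$ to have the required form. We then move every nonzero point to the maximizer of its Lagrange polynomial in absolute value, as in Powell's geometry step [8], and show that this operation has a fixed point.

### 4.1 Description of the sets

Let $d=a+b$, $h=ab/d$, $\mu=h/a$, and $\mu'=h/b$. Then $\mu+\mu'=1$ and $\min\{a,b\}/2\le h\le\min\{a,b\}$. We use the radius $\sqrt2$ in the $d$-dimensional space of

$$x=(u,v,z,t)\in V_a\times V_b\times\mathbb R\times\mathbb R.$$

The set $\mathcal Y(\theta)$ consists of $0$ and the following five classes, where $i\ne j$ range over $\{1,\dots,a\}$ and $k\ne l$ over $\{1,\dots,b\}$.

| Class | Points |
|---|---|
| 1 | $(s_1(\bar e_i+\bar e_j),\ 0,\ z_1,\ 0)$ |
| 2 | $(0,\ s_2'(\bar e_k+\bar e_l),\ z_2,\ 0)$ |
| 3 | $(s_3\bar e_i,\ s_3'\bar e_k,\ z_3,\ 0)$ |
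| 4 | $(0,\ s_4'\bar e_k,\ z_4,\ 0)$ |
| 5 | $(s_5\bar e_i,\ 0,\ z_5,\ \pm\tau)$ |

It has $1+\binom d2+b+2a$ points, and hence the excess $T_{d-1}+a$.

Put $\zeta_1=az_1$, $\zeta_2=bz_2$, and $\zeta_3=dz_3$. The parameter $\theta=(\zeta_1,\zeta_2,\zeta_3,s_3,s_4',s_5,z_5-\tau)$ ranges over the box $\Theta$ defined by

$$\zeta_1,\zeta_2\in[-4,-1.9],\qquad\zeta_3\in[0,1.1],$$

$$|s_3+1|\le\frac1{\sqrt h},\qquad|s_4'-1|\le\frac{\sqrt h}b,\qquad|s_5-1|\le\frac{\sqrt h}a,\qquad|z_5-\tau|\le\frac1{\sqrt h}.$$

The other coefficients are determined by requiring that all nonzero points have the norm $\sqrt2$, that $s_1$, $s_2'$, $z_4$, and $z_5+\tau$ are positive, and that $s_3'<0$.

In this section, $h$ is large. All estimates are uniform in $a$, $b$, and $\theta$, and $\mathrm o(1)$ refers to $h\to\infty$. In particular,

$$s_1=1+\mathcal O(1/a),\quad s_2'=1+\mathcal O(1/b),\quad s_3'\to-1,\quad z_4\to1,\quad z_5,\tau\to1/\sqrt2.$$

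### 4.2 Formulation of the Lagrange polynomials

We first separate the classes. Let $\Psi=z-z^2-(\sqrt2-1)t^2$.

**Lemma 4.2.1.** *For each class $c$, there is a quadratic $F_c$ equal to $1$ on that class and to $0$ on the rest of $\mathcal Y(\theta)$. For some $\psi\in[0.4,1.06]$, these polynomials satisfy*

$$F_5=2t^2+\mathrm o(1),\quad F_4=z^2-t^2+\mathrm o(1),\quad F_3=h\psi\Psi+\mathrm o(h),\quad F_1,F_2=-\tfrac12h\psi\Psi+\mathrm o(h).$$

*Proof.* The polynomials below vanish at $0$ and are constant on each class. We write $F[c]$ for the value of $F$ on class $c$. Let $U_1=\|u\|^2/(2-z_1^2)$ and $U_2=\|v\|^2/(2-z_2^2)$, so that $U_1[3]$ and $U_2[3]$ tend to $1/2$. The polynomials

$$Z=z-z_1U_1-z_2U_2\qquad\text{and}\qquad Z'=z^2-z_1^2U_1-z_2^2U_2$$

vanish on classes 1 and 2. Moreover, $Z'[3]=\mathcal O(h^{-2})$ and

$$hZ[3]=\mu\mu'\zeta_3-(\mu\zeta_1+\mu'\zeta_2)/2+\mathrm o(1).$$

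The main term lies in $[0.95,2.275]$, so that $\psi=1/(hZ[3])$ belongs to $[0.4,1.06]$. Hence $W=Z'-Z'[3]Z/Z[3]$ equals $z^2+\mathrm o(1)$ and vanishes on classes 1 to 3. It remains to take

$$F_5=\frac{t^2}{\tau^2},\qquad F_4=\frac{W-W[5]F_5}{W[4]},\qquad F_3=\frac{Z-Z[4]F_4-Z[5]F_5}{Z[3]},$$

and $F_c=U_c-\sum_{c'=3}^5U_c[c']F_{c'}$ for $c\in\{1,2\}$. □

We next separate the indices. Let $\chi_i$ and $\chi'_k$ indicate whether a point has the index $i$ in its first component and the index $k$ in its second. Put $n_1=n_2=2$, $n_3=n_4=n_5=1$, and $\pi_\pm(s)=(s^2\pm s)/2$.

**Lemma 4.2.2.** *For $c\in\{1,3,5\}$, there is a quadratic $G_{c,i}$ equal to $\chi_i-n_c/a$ on class $c$ and to $0$ on the rest of $\mathcal Y(\theta)$. With $\kappa^{-1}=s_5z_5+\mathcal O(1/a)$, we have*

$$G_{1,i}=\pi_+(u_i)-\sqrt2u_iz+\mathrm o(1),\qquad G_{3,i}=\pi_-(u_i)+\mathrm o(1),\qquad\partial_zG_{3,i}=\mathcal O(\sqrt h/a),$$

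$$G_{5,i}=\kappa u_iz+\frac{\sqrt2}a\big[-\zeta_1\pi_+(u_i)+\mu'\zeta_3\pi_-(u_i)+\mathrm o(1)\big].$$

*For $c\in\{2,3,4\}$, there is likewise a quadratic $G'_{c,k}$ for the values $\chi_k'-n_c/b$. With $\kappa'=1+\mathrm o(1)$, we have*

$$G'_{2,k}=\pi_+(v_k)-v_kz+\mathrm o(1),\qquad G'_{3,k}=\pi_-(v_k)+\mathrm o(1),\qquad\partial_zG'_{3,k}=\mathcal O(\sqrt h/b),$$

$$G'_{4,k}=\kappa'v_kz+\frac1b\big[-\zeta_2\pi_+(v_k)+\mu\zeta_3\pi_-(v_k)+\mathrm o(1)\big].$$

*Proof.* The polynomials $u_i$, $u_i^2-\|u\|^2/a$, and $u_iz$ vanish at $0$ and on classes 2 and 4. On class $c\in\{1,3,5\}$, they equal $\chi_i-n_c/a$ times the respective factors

$$s_c,\qquad s_c^2(1-2n_c/a),\qquad s_cz_c.$$

Let $g_1$ and $g_3$ be the combinations of the first two polynomials whose factors on classes $(1,3)$ are $(1,0)$ and $(0,1)$. Then $g_1=\pi_+(u_i)+\mathrm o(1)$ and $g_3=\pi_-(u_i)+\mathrm o(1)$.

Denote their factors on class 5 by $\gamma_1$ and $\gamma_3$. We have $\gamma_1\to1$, while $\gamma_3$ is a bounded multiple of $s_5(1-2/a)-s_1(1-4/a)=\mathcal O(\sqrt h/a)$. We set

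$$G_{5,i}=\kappa(u_iz-s_1z_1g_1-s_3z_3g_3),\qquad\kappa^{-1}=s_5z_5-s_1z_1\gamma_1-s_3z_3\gamma_3,$$

and $G_{c,i}=g_c-\gamma_cG_{5,i}$ for $c\in\{1,3\}$. The estimates follow from $\kappa\to\sqrt2$ and $az_3=\mu'\zeta_3$. The construction of $G'_{c,k}$ is identical, with $s_4'z_4\to1$ and $bz_3=\mu\zeta_3$. □

**Lemma 4.2.3.** *The set $\mathcal Y(\theta)$ is poised, and $L_0=1-\|x\|^2/2$. The Lagrange polynomials of the points in classes 1 to 5 are, respectively,*

$$\begin{aligned}
&\frac1{s_1^2}\Big\{u_iu_j+\sum_{c\in\{1,3,5\}}s_c^2\Big[\frac{n_c}a(G_{c,i}+G_{c,j})+\frac{n_c^2}{a^2}F_c\Big]\Big\},\\
&\frac1{(s_2')^2}\Big\{v_kv_l+\sum_{c\in\{2,3,4\}}(s_c')^2\Big[\frac{n_c}b(G'_{c,k}+G'_{c,l})+\frac{n_c^2}{b^2}F_c\Big]\Big\},\\
&\frac{u_iv_k}{s_3s_3'}+\frac{G_{3,i}}b+\frac{G'_{3,k}}a+\frac{F_3}{ab},\\
&G'_{4,k}+\frac{F_4}b,\\
&\frac12\Big[G_{5,i}+\frac{F_5}a\pm\frac t\tau\Big(\frac{u_i}{s_5}+\frac1a\Big)\Big].
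\end{aligned}$$

*Proof.* We substitute $u_i=s_c(\chi_i-n_c/a)$ and $v_k=s_c'(\chi_k'-n_c/b)$. The first expression in braces equals $s_c^2\chi_i\chi_j$ on class $c\in\{1,3,5\}$ and vanishes on the other classes, and $\chi_i\chi_j=0$ outside class 1. The second expression is analogous. The third equals $\chi_i\chi_k'$ on class 3 and vanishes on the other classes. The values of the last two are immediate. Since the set lies in no hyperplane, it is poised.

To prove minimality, split an interpolant into its even and odd parts with respect to $t$. They interpolate the even and odd parts of the data, and their Hessian matrices are orthogonal.

The even quadratics form a space of dimension $T_d+1$, which is the number of points with $t\ge0$. As all even data can be interpolated, the even part is unique.

The odd part is $t\,\ell(u,v,z)$, where $\ell$ is affine and prescribed at the points $(s_5\bar e_i,0,z_5)$. This fixes $\nabla_u\ell$, and the norm is least when $\ell$ does not depend on $v$ or $z$. All the stated polynomials have this form. □

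### 4.3 Existence of an ideal set

Each of the five polynomials above is close to a product of two orthogonal coordinates. The absolute value of such a product has four maximizers, and the next lemma selects one of them.

**Lemma 4.3.1.** *Let $Q$ be a quadratic with $|Q|\le B$ on $\{\|x\|\le\sqrt2\}$. Assume that*

$$Q(e_1+e_2)\ge\sigma_1\sigma_2Q(\sigma_1e_1+\sigma_2e_2)+1/4\quad\text{for }\sigma\in\{\pm1\}^2\setminus\{(1,1)\}.\tag{4.3.1}$$

*Let $P=x_1x_2+\varepsilon Q$. If $\varepsilon>0$ is small enough, then $|P|$ has a unique maximizer $y$ on the ball, and*

$$\|y\|=\sqrt2,\qquad y=e_1+e_2+\mathcal O(\varepsilon),\qquad\nabla P(y)=\nu y\ \text{ with }\ \nu=1+\mathcal O(\varepsilon).$$

*The threshold for $\varepsilon$ and the constants depend only on $B$.*

*Proof.* The polynomial $Q$ has a Lipschitz constant $B'$ on the ball that depends only on $B$. Let $y$ be a maximizer. Then $|y_1y_2|\ge1-2\varepsilon B$, so that $P(y)$ has the sign of $y_1y_2$.

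Put $\sigma_i=\operatorname{sgn}(y_i)$, $q=\sigma_1e_1+\sigma_2e_2$, $\delta=\|y-q\|$, and $s=|y_1|+|y_2|\le2$. Since $\delta^2\le4-2s$, we have $|y_1y_2|\le s^2/4\le s/2\le1-\delta^2/4$. Hence

$$1+\varepsilon Q(e_1+e_2)\le|P(y)|\le1+\varepsilon\sigma_1\sigma_2Q(q)+\varepsilon B'\delta-\delta^2/4.$$

The last two terms add up to at most $(\varepsilon B')^2$. For small $\varepsilon$, (4.3.1) thus forces $q=e_1+e_2$, and then $\delta\le4\varepsilon B'$. Consequently, $\nabla P(y)=y+\mathcal O(\varepsilon)$ is nonzero. The point $y$ therefore lies on the sphere, and the claim on $\nu$ follows.

If $y+w$ is also a maximizer, then $w^\mathsf T(2y+w)=0$. This gives $w_1+w_2=\mathcal O(\varepsilon)\|w\|$ and

$$0=P(y+w)-P(y)=-\frac\nu2\|w\|^2+w_1w_2+\mathcal O(\varepsilon)\|w\|^2.$$

As $w_1w_2\le(w_1+w_2)^2/4$, we conclude that $w=0$. □

**Theorem 4.3.1.** *There is an absolute constant $a_0\in\mathbb N$ such that, if $a,b\ge a_0$, then $\mathcal Y(\theta)$ is ideal for some $\theta\in\Theta$.*

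*Proof.* Fix one point in each class, with the sign $+$ in class 5. We attach two orthonormal coordinates $x_1$ and $x_2$ to each of them.

- In class 1, set $u_i+u_j=\sqrt{1-2/a}\,(x_1+x_2)$ and $u_i-u_j=x_1-x_2$. Then $u_iu_j=x_1x_2-(x_1+x_2)^2/(2a)$. Class 2 is analogous.
- In class 3, let $x_1$ and $x_2$ be positive multiples of $-u_i$ and $-v_k$.
- In class 4, let them be positive multiples of $v_k$ and $z$.
- In class 5, let them be positive multiples of $u_i$ and $\kappa z+t/(s_5\tau)$.

By Lemmas 4.2.1 to 4.2.3, each Lagrange polynomial equals $\lambda(x_1x_2+\varepsilon Q)$, where $\lambda=1+\mathrm o(1)$ is a scalar and $Q$ is given below up to $\mathrm o(1)$.

| Class | $\varepsilon$ | $Q$ |
|---|---|---|
| 1 | $1/a$ | $x_1^2+x_2^2+(\frac12-\sqrt2z)(x_1+x_2)-\mu\psi\Psi$ |
| 2 | $1/b$ | $x_1^2+x_2^2+(\frac12-z)(x_1+x_2)-\mu'\psi\Psi$ |
| 3 | $1/h$ | $\mu'\pi_+(x_1)+\mu\pi_+(x_2)+\mu\mu'\psi\Psi$ |
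| 4 | $1/b$ | $-\zeta_2\pi_+(x_1)+\mu\zeta_3\pi_-(x_1)+x_2^2-t^2$ |
| 5 | $1/a$ | $[-\zeta_1\pi_+(x_1)+\mu'\zeta_3\pi_-(x_1)+t]/\sqrt2+t^2$ |

We first check (4.3.1). On the $(x_1,x_2)$-plane, we have $z=t=0$ in classes 1 to 3, $t=0$ in class 4, and $t=x_2/\sqrt2+\mathrm o(1)$ in class 5. Hence, on this plane,

$$Q=A_1x_1^2+A_2x_2^2+B_1x_1+B_2x_2+\mathrm o(1).$$

The definition of $\Theta$ ensures that the four coefficients are nonnegative, and that $A_1+A_2$ and $B_1+B_2$ are at least $0.4$. Up to $\mathrm o(1)$, the three differences $Q(e_1+e_2)-\sigma_1\sigma_2Q(\sigma_1e_1+\sigma_2e_2)$ are

$$2(B_1+B_2),\qquad2(A_1+A_2+B_1),\qquad2(A_1+A_2+B_2).$$

Thus Lemma 4.3.1 applies with an absolute constant $B$.

The five maximizers are unique, and therefore depend continuously on $\theta$. The set $\mathcal Y(\theta)$ is invariant under permutations of the entries of $u$, permutations of the entries of $v$, and $t\mapsto-t$. By uniqueness, any such symmetry that fixes a point also fixes its maximizer. Each maximizer thus has the form prescribed for its class, with the norm $\sqrt2$ and coefficients of the prescribed signs. Together, they define a new parameter $\theta^*$.

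We now estimate $\theta^*$. In classes 1 and 2, the $z$-component of $\nabla P(y)=\nu y$ and the table give

$$\zeta_1^*=-2\sqrt2-\mu\psi+\mathrm o(1),\qquad\zeta_2^*=-2-\mu'\psi+\mathrm o(1).$$

In class 3, we use the bounds on $\partial_zG_{3,i}$ and $\partial_zG'_{3,k}$. Since $ab=hd$, the Lagrange polynomial $L$ satisfies

$$\partial_zL=\frac{\partial_zF_3+\mathcal O(\sqrt h)}{ab}=\frac{\psi(1-2z)+\mathrm o(1)}d.$$

Hence $\zeta_3^*=\psi+\mathrm o(1)$. Further, the location of the maximizers in Lemma 4.3.1 gives

$$s_3^*=-1+\mathcal O(1/h),\qquad(s_4')^*=1+\mathcal O(1/b),\qquad s_5^*=1+\mathcal O(1/a).$$

As $\psi\in[0.4,1.06]$, these six components satisfy the inequalities that define $\Theta$ when $h$ is large.

For the last component, the definition of $x_2$ in class 5 and the estimate of $\kappa$ yield

$$(z_5^*,\tau^*)=\frac{(\tau,z_5)}{\sqrt{\tau^2+z_5^2}}+\mathcal O(1/a).$$

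Since $\tau^2+z_5^2\to1$, we have $(z_5-\tau)+(z_5^*-\tau^*)=\mathrm o(h^{-1/2})$.

Therefore, $\theta\mapsto(\theta+\theta^*)/2$ maps $\Theta$ continuously into itself. By Brouwer's theorem, $\theta^*=\theta$ for some $\theta$. For this parameter, each of the five points $y$ maximizes $|L_y|$, and by symmetry so does every nonzero point. Thus $|L_y|\le L_y(y)=1$ on the ball. □

## 5 The optimal constant for any number of points

We can now combine the constructions.

**Theorem 5.1.** *There is an absolute constant $C$ such that the following hold for every $n\ge1$, where $m$ ranges over $\{n+2,\dots,M_n\}$.*

1. *For all but at most $C$ values of $m$, there is an ideal set of $m$ points in $\mathbb R^n$, and hence $\Lambda^*(n,m)=1$.*
2. *Such a set can be given explicitly if $m\le2n+1$, if $m\le M_n-\sqrt6\,n^{3/2}$, or if $m=M_n$.*
3. *For every $m$, we have $\Lambda^*(n,m)\le1+C/n^2$.*

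*Proof.* Let $r=m-n-1$, and scale all sets to the radius $1$. By Lemmas 2.2.1 and 2.2.2, an ideal set of excess $r'$ in dimension $d<n$ can be completed by $j$ simplices, for any $j\in\{1,\dots,n-d\}$. The result is an ideal set of excess $r'+j$ in $\mathbb R^n$.

For the first assertion, we may assume that $n>4a_0$. For $d\ge2a_0$, Theorem 4.3.1 realizes in dimension $d$ every excess in

$$J_d=\{T_{d-1}+a_0,\dots,T_d-a_0\}.$$

Consecutive elements of $\bigcup_dJ_d$ differ by at most $2a_0$. If $T_{2a_0}<r\le T_{n-2a_0}$, we can thus write $r=r'+j$ with $1\le j\le2a_0$, $r'\in J_d$, and $d\le n-2a_0$. Hence $r$ is realized in $\mathbb R^n$.

For $n-2a_0<d<n$, the excesses in $J_d+1$ are realized in $\mathbb R^n$, and so are those in $J_n$. This misses at most $2a_0$ integers in each of the last $2a_0$ intervals $(T_{d-1},T_d]$. Altogether, there are at most $T_{2a_0}+4a_0^2$ exceptions.

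For the second assertion, use $r$ simplices if $r\le n$, and Theorem 3.3.1 if $r=T_n$. If $r\le T_n-\sqrt6\,n^{3/2}$, then necessarily $n>6$. Write $r-1=T_d+s$ with $0\le s\le d$. Then $d^2\le2r<(n-\sqrt{6n})^2$.

By Gauss's theorem [6], every nonnegative integer is a sum of three triangular numbers, zero included. Write $s=T_{d_1}+T_{d_2}+T_{d_3}$. The Cauchy–Schwarz inequality gives

$$d+d_1+d_2+d_3\le d+\sqrt{6s}<n.$$

We take the sets of Theorem 3.3.1 in orthogonal subspaces of these four dimensions, omitting those of dimension zero, and one simplex in the remaining subspace.

For the third assertion, Powell's sets show that $\Lambda^*(n,m)$ is finite. We may thus assume that $n$ is large and, by the second assertion, that $r\ge n^2/4$.

- If $r>T_{n-1}$, remove $T_n-r$ points from $\mathcal F_n$ as in Proposition 3.4.1.
- Otherwise, choose $d$ with $T_{d-1}<r-1\le T_d$, so that $n/2\le d<n$. Remove $T_d-r+1$ points from $\mathcal F_d$, and add a simplex in the orthogonal complement.

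In both cases, Proposition 3.4.1 and Lemma 2.2.1 give $|L_y|\le1+\mathcal O(n^{-2})$ for $y\ne0$, and

$$|L_0(x)|\le1-\|x\|^2+\mathcal O(\|x\|/n)\le1+\mathcal O(n^{-2}).\qquad\square$$

## 6 Summary and remarks

The size $m=2n+1$ is the best one within Powell's family. Once the points may be placed freely around the center, essentially every size attains the same optimal constant.

In low dimensions, the explicit sets cover more sizes than the second assertion of Theorem 5.1 guarantees. For $n=10$, orthogonal sums of the sets in Lemma 2.2.2 and Theorem 3.3.1 give every $m$ from $12$ to $43$, as well as the maximal value $66$.

Some questions remain open. We have not computed $a_0$ or $C$, and we do not know whether any exception in Theorem 5.1 actually occurs. Moreover, our constructions concern the Euclidean ball, and we make no claim about their optimality in other $\ell_p$-balls.

## References

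[1] L. Bos. On the growth of Lebesgue constants for degree one Fekete points in terms of the dimension. arXiv:2305.01699, 2023.

[2] G. E. P. Box and D. W. Behnken. Simplex-sum designs: a class of second order rotatable designs derivable from those of first order. *Ann. Math. Statist.* 31 (1960), 838–864.

[3] Y. Chen. Relationships between full-space and subspace quadratic interpolation models and simplex derivatives. arXiv:2602.10374, 2026.

[4] A. R. Conn, K. Scheinberg, and L. N. Vicente. *Introduction to Derivative-Free Optimization*. SIAM, 2009.

[5] P. Delsarte, J. M. Goethals, and J. J. Seidel. Spherical codes and designs. *Geom. Dedicata* 6 (1977), 363–388.

[6] C. F. Gauss. *Disquisitiones Arithmeticae*, Art. 293. Leipzig, 1801.

[7] M. Nevskii and A. Ukhalov. Interpolation by linear functions on an $n$-dimensional ball. arXiv:1905.03141, 2019.

[8] M. J. D. Powell. The NEWUOA software for unconstrained optimization without derivatives. In *Large-Scale Nonlinear Optimization*, Springer, 2006, 255–297.

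[9] T. M. Ragonneau. *Model-Based Derivative-Free Optimization Methods and Software*. Ph.D. thesis, The Hong Kong Polytechnic University, 2022. arXiv:2210.12018.

[10] T. M. Ragonneau and Z. Zhang. An optimal interpolation set for model-based derivative-free optimization methods. *Optim. Methods Softw.*, 2024. arXiv:2302.09992.

[11] L. Roberts. Model construction for convex-constrained derivative-free optimization. arXiv:2403.14960, 2024.
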